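# Lower bounds on the number of coupled chains in exact Gibbs sampling of marked point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coupling from the past needs only two chains when the Gibbs sampler is monotone. Van Lieshout and Stoica proved monotonicity for lattice approximations of certain two-type point processes, but found no order for the Candy line segment model. It is shown that on sufficiently fine lattices no useful order exists: in any partial order on whole configurations that the strip updates preserve, comparable configurations occupy the same strips.

The question is then asked without reference to order: how many fixed starting states must be followed to certify coalescence? The update rules considered are local and can empty a strip in all chains at once. On a fine square lattice of $n$ strips, the Candy model needs at least $2^{n(1-14\varepsilon)}$ states, where $\varepsilon$ is the interaction range divided by the side of the window. This holds for the usual rule at any strength of repulsion, and for every rule of the class when the repulsion is strong. For the lattice Strauss process with cell activity below one and interacting diagonal neighbours, there is a sharp dichotomy. If an explicit Fourier norm is at most one, a rule based on parities needs only $n+1$ states. Otherwise every rule of the class needs $2^{n(1-14\varepsilon)}$.

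*Keywords:* Candy model; Coupling from the past; Gibbs sampler; Monotonicity; Strauss process

## 1. Introduction

Exact simulation by coupling from the past (Propp and Wilson, 1996) follows a Markov chain from all initial states, using common random numbers, until the paths have merged. The method becomes practical when the updates preserve a partial order with a greatest and a least element, since two paths then decide the matter. Such an order need not be obvious. For tilings and three-colourings of planar regions it compares height functions rather than the values at individual sites (Luby et al., 2001).

Without an order, one usually turns to bounding processes (Häggström and Nelander, 1998, 1999; Kendall and Møller, 2000; Huber, 2004). These enclose all paths, but may report coalescence later than it occurs. Ding et al. (2025) established limits for contractive bounding chains for colourings. Monotonicity in a given order is studied by Dai Pra et al. (2010) and, for multi-type systems, by Stover (2010). A few starting states can also suffice without monotonicity, as Bouillard and Gaujal (2008) found for certain Petri nets.

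For marked point processes, van Lieshout and Stoica (2006, Section 5) proposed a Gibbs sampler that updates a lattice approximation one strip at a time. They proved it monotone for the Widom–Rowlinson model and for two-type processes with interaction between the types only. For the Candy model they could not find an order, and used a bounding process instead.

This paper determines how far their reduction to two chains can be taken. There are three main results.

- On a fine lattice, odd cycles in the interaction graph obstruct all partial orders, including those not defined strip by strip. For the Candy model with $n$ strips, every order preserved by the strip updates has at least $2^n$ maximal elements (Theorem 1 and Corollary 1).
- Whether or not an order is involved, certifying coalescence for the Candy model takes $2^{n(1-o(1))}$ fixed starting states when the lattice is fine and the window is large compared with the interaction range. This is proved for the usual update rule and, under strong repulsion, for all rules that are local and can empty a strip (Theorem 2).
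- For the Strauss process, under the lattice conditions of Section 2.1.3, the optimum over all such rules is found on large windows. It is $n(1+o(1))$ on one side of an explicit boundary and $2^{n(1-o(1))}$ on the other (Theorem 3). The first regime contains models that have no useful order.

We know of no earlier bounds of this kind for Gibbs samplers. Several ingredients are classical. The odd cycle obstruction is folklore for sitewise orders on two-valued spins. Representations by random parities are those of cancellative particle systems (Griffeath, 1979). That a non-affine Boolean function yields conjunction, given constants and negation, goes back to Post (1941). Hardness results for update sequences in Boolean networks, related to our Corollary 2, appear in Gadouleau and Kutner (2025).

Section 2 introduces the models and update rules. Orders are treated in Section 3 and the number of chains in Section 4. Section 5 discusses what remains open.

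## 2. Lattice approximations of marked point processes

### 2.1. Definitions

Divide a square window into $n=m^2$ cells of side $h$, indexed by $V=\{1,\dots,m\}^2$, with $m\ge2$. The first coordinate is the column. Divide the mark space into $q$ bins. A *strip* is a cell together with all its marks. It takes a value in $S=\{0,1,\dots,q\}$, where $0$ means empty and $s\ge 1$ means one point at the cell centre with the $s$th representative mark.

For a stationary repulsive pairwise interaction process, the lattice approximation of van Lieshout and Stoica (2006) is

$$
\mathbb P(x)\propto\prod_{i\in V}w(x_i)\prod_{\{i,j\}}\varphi_{ij}(x_i,x_j),\qquad x\in S^V .
$$

Here $w(0)=1$, and the weights $w(s)>0$, $s\ge1$, are proportional to $h^2$. The factor $\varphi_{ij}(s,t)=\varphi_{ji}(t,s)\in[0,1]$ depends on $i,j$ only through $j-i$, and equals $1$ if $s=0$ or $t=0$. Put $W=\sum_{s\ge1}w(s)$ and let $\Omega$ be the support of $\mathbb P$. The local characteristics are

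$$
p_i(s\mid x)=\frac{w(s)\prod_{j\ne i}\varphi_{ij}(s,x_j)}{1+\sum_{t\ge1}w(t)\prod_{j\ne i}\varphi_{ij}(t,x_j)} . \tag{1}
$$

Write $\emptyset$ for the empty state, and $[s]_i$ for the state with value $s$ in strip $i$ and no other points.

Let $\mathcal N$ be the set of displacements $j-i$ with $\varphi_{ij}\not\equiv1$, and let $R$ be their largest supremum norm. The *neighbours* of $i$ are the strips in $i+\mathcal N$. Two strips *touch* if they are at supremum distance one. Every strip belongs to a triple of mutually touching strips. The repulsion between touching strips is measured by

$$
\rho=\max\Big\{W^{-1}\sum_{s\ge1}w(s)\varphi_{ij}(s,t):\ i,j\text{ touch},\ t\ge1\Big\}.
$$

#### 2.1.1. Multi-type pairwise interaction processes

The marks are types, and $\varphi_{ij}(s,t)=\gamma_{st}(h\|i-j\|)$ for given functions $\gamma_{st}$. In the Widom–Rowlinson model with $q$ types, points of different types exclude each other within a fixed distance, and there is no other interaction.

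#### 2.1.2. Candy model

The points are line segments, marked by orientation and by a length in $[l_{\min},l_{\max}]$. A pair receives a factor $\gamma_{\rm r}\in(0,1)$ if the centres are within half the greater length and the angle differs from a right angle by more than $\delta\in(0,\pi/2)$. Certain misaligned pairs whose centres are further apart, but within $1.25\,l_{\max}$, receive a factor $\gamma_{\rm o}\in(0,1)$. Thus $\varphi>0$ and $R\le1.25\,l_{\max}/h$.

We always assume $\sqrt2\,h\le l_{\min}/2$ for this model. Equal marks in touching strips then receive the factor $\gamma_{\rm r}$, so $\rho<1$. For five equal orientation bins, constant length and $\delta=0.05$, no two representatives are nearly perpendicular, and $\rho=\gamma_{\rm r}$.

#### 2.1.3. Strauss process

Here $q=1$, and $\varphi_{ij}(1,1)=\gamma\in(0,1)$ when $h\|i-j\|\le r$. There is no other interaction. This is also the Candy model with a single mark bin. We always assume $w:=w(1)<1$ and $r\ge\sqrt2\,h$, so that touching strips are neighbours.

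### 2.2. Update rules

A *rule* is a function $\psi(x,u,i)$ such that $\psi(x,U,i)$ has law (1) when $U$ is uniform on $(0,1)$. It gives the new value of strip $i$. In the exact Gibbs sampler, all chains use the same $i$ and the same $u$ at each step.

Each pair $(u,i)$ defines a map of the finite set $\Omega$ into itself. The maps that occur with positive probability are called *moves*, and a finite composition of moves is a *word*. A set $\mathcal T\subseteq\Omega$ is a *test set* if every word that is constant on $\mathcal T$ is constant on $\Omega$. This says exactly that the merging of the chains started in $\mathcal T$ almost surely certifies coalescence. Let $\kappa(\psi)$ be the least size of a test set. If all moves preserve an order with a greatest and a least element, then $\kappa(\psi)\le2$.

We call a rule *regular* if it has the following two properties.

- The value $\psi(x,u,i)$ depends on $x$ only through the neighbours of $i$.
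- For each $i$, the map that empties strip $i$ in every state is a move.

The second property is the usual guarantee of termination. A *threshold rule* is a regular rule that leaves strip $i$ empty precisely when $u>1-p_i(0\mid x)$. The inversion rule

$$
\psi(x,u,i)=\max\Big\{s\in S:\ \sum_{t\ge s}p_i(t\mid x)\ge u\Big\} \tag{2}
$$

of van Lieshout and Stoica (2006), with $S$ in its natural order, is an example.

## 3. Preserved orders

### 3.1. Description

A partial order $\preceq$ on $\Omega$ is *preserved* if, whenever $x\preceq y$ and $i\in V$, the results of updating strip $i$ in $x$ and in $y$ can be coupled so that they are again ordered. This holds if the moves of some rule, regular or not, respect the order. The order need not be defined stripwise.

Let $G$ be the graph on the pairs $(i,s)$, $s\ge1$, in which $(i,s)$ and $(j,t)$, $i\ne j$, are joined if

$$
4\min\{w(s),w(t)\}\,\big(1-\varphi_{ij}(s,t)\big)>W^2 . \tag{3}
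$$

The weights are of order $h^2$ and $W^2$ is of order $h^4$. Hence every interaction of a fixed strength gives an edge once $h$ is small.

**Theorem 1.** *Let $W<1$ and let $\preceq$ be preserved. Suppose that $x\preceq y$ and $\{x_i,y_i\}=\{0,s\}$ with $s\ge1$. Then the component of $(i,s)$ in $G$ is bipartite.*

**Corollary 1.** *The following hold for all sufficiently small $h$ and every preserved order.*

1. *In the Candy model, comparable states occupy the same strips. In particular, there are at least $2^n$ maximal elements.*
2. *In the Widom–Rowlinson model with at least three types, comparable states occupy the same strips.*
3. *In a two-type process with $\gamma_{11}$ bounded away from $1$ near the origin, the order cannot have both a greatest and a least element.*

For the Candy model it suffices that $W<1$ and $W^2<4(1-\gamma_{\rm r})\min_{s\ge1}w(s)$. Parts 2 and 3 show that the monotonicity found by van Lieshout and Stoica survives neither a third mutually exclusive type nor short-range repulsion within a type.

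### 3.2. Proof of Theorem 1 and Corollary 1

By (1), $p_i(0\mid x)\ge1/(1+W)>1/2$ for every $x$. In any coupling of two updates of strip $i$, both therefore leave it empty with positive probability. Consequently, the relation $x\preceq y$ persists when a strip is emptied in both states.

Define a partial order on $S$ by declaring $s\preceq_i t$ if $[s]_i\preceq[t]_i$. Emptying all strips other than $i$ gives

$$
x\preceq y\quad\Longrightarrow\quad x_i\preceq_i y_i\ \text{ for all } i. \tag{4}
$$

Suppose that $0\prec_j t$ and that $(i,s)$ is joined to $(j,t)$. We claim that $s\prec_i0$.

Update strip $i$ in the ordered states $\emptyset$ and $[t]_j$. By (4), the new values can be coupled in the order $\preceq_i$. Hence the set $H=\{s':s\preceq_i s'\}$ satisfies

$$
p_i(H\mid\emptyset)\le p_i(H\mid[t]_j). \tag{5}
$$

Assume that $0\notin H$, and let $H'=\{1,\dots,q\}\setminus H$. For a set $J$ of marks, put

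$$
w(J)=\sum_{s'\in J}w(s'),\qquad \ell(J)=\sum_{s'\in J}w(s')\big(1-\varphi_{ij}(s',t)\big).
$$

Then (5) reads

$$
\frac{w(H)}{1+W}\le\frac{w(H)-\ell(H)}{1+W-\ell(H)-\ell(H')},
$$

which rearranges to $\ell(H)\,(1+w(H'))\le w(H)\,\ell(H')$. The right-hand side is at most $w(H)w(H')\le W^2/4$. The left-hand side is at least $w(s)(1-\varphi_{ij}(s,t))$, which exceeds $W^2/4$ by (3). This contradiction proves the claim.

The reverse order is preserved as well, so $t\prec_j0$ implies $0\prec_i s$. Thus, if one vertex of $G$ is comparable with $0$, so is every vertex in its component, and adjacent vertices lie on opposite sides of $0$. Such a component is bipartite. Together with (4), this proves Theorem 1.

For the corollary, consider three mutually touching strips. Giving them equal marks in the Candy model, or three different types in the Widom–Rowlinson model, produces a triangle of $G$. Every vertex lies in such a triangle, so comparable states occupy the same strips. In the Candy model all $2^n$ occupancy patterns are possible, and each contains a maximal element.

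In part 3, the vertex $(i,1)$ lies in a triangle, so $0$ and $1$ are incomparable under $\preceq_i$. If $\preceq$ had a greatest and a least element, then so would $\preceq_i$, by (4). But a three-element order with both is total. ∎

## 4. The number of chains

### 4.1. Description

Theorem 1 leaves room for small test sets that do not come from an order. The next result excludes them in two situations, both of which apply to the Candy model.

**Theorem 2.** *Assume $\varphi>0$ and $\rho<1$. Let $\psi$ be a regular rule, and suppose that either $\psi$ is a threshold rule or $3\rho(1+W)<1$. Then*

$$
\kappa(\psi)\ge 2^{\,n-14Rm}.
$$

The exponent equals $n(1-14\varepsilon)$, where $\varepsilon=R/m$ is the interaction range on the lattice divided by the side of the window.

Some hypothesis on the rule or on the repulsion is necessary, as the Strauss process shows. For $y\in\{0,1\}^{\mathcal N}$ with $|y|$ ones, put

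$$
F(y)=1-\frac{2w\gamma^{|y|}}{1+w\gamma^{|y|}}=\sum_{J\subseteq\mathcal N}\widehat F(J)\,(-1)^{\sum_{v\in J}y_v},
\qquad
\Phi=\sum_{J\subseteq\mathcal N}|\widehat F(J)| .
$$

The second equality defines the Fourier coefficients $\widehat F(J)$. If $y$ is the pattern around strip $i$, then $F(y)$ is the mean of $(-1)^{x_i}$ under (1).

**Algorithm 1.** Assume $\Phi\le1$. Start $n+1$ chains at time $-T$, in the states $\emptyset$ and $[1]_j$, $j\in V$. Initially $T=1$.

1. At each step, choose a strip $i$ uniformly, the same for all chains.
2. With probability $|\widehat F(J)|$, select the set $J$ and replace $x_i$ in every chain by $e_J+\sum_{v\in J}x_{i+v}$ modulo $2$. Here $e_J=0$ if $\widehat F(J)>0$, and $e_J=1$ otherwise. Strips outside $V$ count as empty.
3. With the remaining probability $1-\Phi$, replace $x_i$ in every chain by one common fair bit.
4. If the chains agree at time $0$, return their state. Otherwise double $T$ and repeat, keeping the random choices already made.

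**Theorem 3.** *Consider the Strauss process of Section 2.1.3.*

1. *If $\Phi\le1$, Algorithm 1 terminates almost surely and returns an exact sample from $\mathbb P$. Its rule is regular and has $\kappa\le n+1$. Every regular rule has $\kappa\ge n-14Rm$.*
2. *If $\Phi>1$, every regular rule has $\kappa\ge2^{\,n-14Rm}$.*

To locate the boundary, let $d=|\mathcal N|$ and $c_0=((1+\gamma)/2)^d$. The Fourier coefficients of $\gamma^{|y|}$ are non-negative and sum to one, and the constant coefficient is $c_0$. Hence

$$
\Phi=1+2w(1-2c_0)+O(w^2)\qquad\text{as }w\to0 .
$$

For eight neighbours and small $w$, the number of chains thus jumps from linear to exponential near $\gamma=2^{7/8}-1\approx0.834$. At $\gamma=0.9$, say, and small $w$, Theorem 1 shows that the only preserved order is equality, and yet $n+1$ chains suffice.

For any $w<1$, the inequality $\Phi\ge\widehat F(\emptyset)+|F(0)-\widehat F(\emptyset)|$ gives $\Phi\ge1+2w/(1+w)-4wc_0$. This exceeds one when $c_0\le1/4$. So a fixed Strauss process falls under part 2 on all sufficiently fine lattices.

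One could also try to inspect the random updates before deciding how to test for coalescence. This meets a computational obstacle.

**Corollary 2.** *Fix $w$ and a finite-range interaction $\varphi>0$ with $\rho<1$, and use rule (2). Given $m$ in unary and a word, it is coNP-complete to decide whether the word is constant on $\Omega$.*

Thus, unless $\mathrm P=\mathrm{NP}$, every valid polynomial-time bounding process for this rule fails to report some coalescences.### 4.2. Copying and reading

The lower bounds are proved by making the sampler compute. From now on the rule is regular and $\varphi>0$, so $\Omega=S^V$. We may assume $m>14R$, since the bounds are trivial otherwise.

After a word has been applied, each strip holds a function of the initial state. A strip is *blank* if this function is identically zero. It *carries* a Boolean function $A$ if it is empty when $A=0$ and holds one fixed mark when $A=1$. By regularity, any strip can be made blank at any time.

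**Lemma 1.** *Let strip $j$ carry $A$ using the mark $t$, and let $\varphi_{ij}(s,t)<1$ for some $s$. If the other neighbours of $i$ do not depend on the initial state, there is a move at $i$ after which $i$ carries $1-A$.*

*Proof.* Only two patterns occur around $i$. By (1), the pattern with $A=1$ has the strictly larger probability of leaving $i$ empty. Some move therefore empties $i$ for that pattern and gives it a mark for the other. ∎

Applying this move and then making $j$ blank will be called a *step* from $j$ to $i$. Since $\rho<1$, steps between touching strips are possible whatever the mark. Three steps around a triple of mutually touching strips negate the function. So a carried function can be taken along any route whose other neighbours are blank, and can be negated on the way.

Under the hypotheses of Theorem 2, more is available:

> **(G)** Given a strip $i$ and three states, each with a point in a strip touching $i$, some move gives $i$ a mark in the state $\emptyset$ and empties $i$ in all three given states.

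Indeed, each such state $y$ satisfies $1-p_i(0\mid y)\le\rho W/(1+\rho W)$, while $1-p_i(0\mid\emptyset)=W/(1+W)$. For a threshold rule, take $u$ between these two numbers. If $3\rho(1+W)<1$, then the three probabilities sum to at most $3\rho W<W/(1+W)$, and (G) follows from the union bound.

Fix three strips in row $2R+1$:

$$
a=(3,\,2R+1),\qquad c=(2R+4,\,2R+1),\qquad b=(5R+5,\,2R+1).
$$

Let $v$ be the lexicographically largest element of $\mathcal N$, comparing columns first, and put

$$
D=\{j\in V:\ j_1>6R+6,\ R<j_2\le m-R\}.
$$

Then $|D|\ge n-(8R+6)m\ge n-14Rm$.

**Lemma 2.** *Assume (G) or $q=1$. Let $j\in D$ still hold its initial value $x_j$. Suppose that columns $4R+5,\dots,j_1-1$ are blank and that $j$ is the only non-blank neighbour of $j-v$. Then a word depending only on $j$ makes $b$ carry $g_j(x_j)$, for some non-constant $g_j:S\to\{0,1\}$, and leaves every other strip as it was.*

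*Proof.* Put $i=j-v$, so that $5R+7\le i_1<j_1$. Since $v\in\mathcal N$, there is a mark $t$ with $p_i(0\mid[t]_j)>p_i(0\mid\emptyset)$. Apply a move at $i$ that gives $0$ when $x_j=t$ and a mark when $x_j=0$. Strip $i$ now holds a function of $x_j$ whose values include $0$ and at least one mark.

The remaining work takes place in columns $5R+5,\dots,i_1-1$. As $v_1$ is the largest first coordinate in $\mathcal N$, strips in these columns have all their neighbours in columns $4R+5,\dots,j_1-1$.

Suppose the function held takes two different marks. Apply (G) at a touching strip so as to send both marks to $0$ and to send $0$ to a mark, and then make the old strip blank. The number of values decreases, and the values still include $0$ and a mark. After finitely many repetitions, a strip carries a non-constant Boolean function of $x_j$. Take it to $b$ by steps. ∎

### 4.3. Combining two functions

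Let $Q=\{1,\dots,6R+6\}\times\{1,\dots,5R+1\}$. Say that an operation $*$ on bits is *available* if the following holds. Whenever $a$ and $b$ carry $A$ and $B$ and the rest of $Q$ is blank, some word acting inside $Q$ makes $a$ carry $A*B$ and leaves the rest of $Q$ blank.

The words below update only strips in the first $5R+6$ columns and the first $4R+1$ rows. All neighbours of these strips lie in $Q$.

The inputs can be negated in place, and the output can be negated and taken to $a$. A function of two bits that is not affine modulo $2$ takes one of its values at exactly one of the four arguments. So if any non-affine function of $(A,B)$ can be produced, conjunction is available.

**Lemma 3.** *Conjunction is available under the hypotheses of Theorem 2, and for the Strauss process with $\Phi>1$. For the Strauss process with any $\Phi$, either conjunction or addition modulo $2$ is available.*

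*Proof.* **Under the hypotheses of Theorem 2.** Take $B$ along row $2R+1$ from $b$ to column $5$. At each step, use the move that Lemma 1 provides for the states with $A=0$, in which $a$ is empty. For states with $A=1$ the transported value may be corrupted, but it remains a function of $(A,B)$.

Now consider the strip in column $4$ of that row. At most four patterns occur around it, one for each value of $(A,B)$. If $A=0$, column $5$ is empty for exactly one value of $B$, and the pattern is then empty. The other three patterns have a point at $a$ or in column $5$. Apply (G), and make those two strips blank. The strip in column $4$ now carries the indicator of a single value of $(A,B)$, which is not affine.

**Strauss process with $\Phi>1$.** Each move at $c$ is a Boolean function $f$ of the neighbours of $c$, and $F$ is the average of $(-1)^f$. If every $f$ were affine, $F$ would be a convex combination of signed characters, and $\Phi\le1$ would follow. So some move $f$ is not affine.

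A Boolean function is affine precisely when all its mixed second differences vanish modulo $2$. Hence there are neighbours $j,k$ of $c$, and fixed values for its other neighbours, such that $f$ restricted to $(x_j,x_k)$ is not affine.

First install these fixed values. This is possible because neither $a$ nor $b$ is a neighbour of a strip in $c+\mathcal N$, and each value has positive probability under (1).

Next we find a route to $j$ that avoids the disc $\Delta=\{c\}\cup(c+\mathcal N)$ until its last step. Choose $v'\in\mathcal N$ maximising $\langle v',j-c\rangle$ and put $j'=j+v'$. Then

$$
\langle j'-c,\,j-c\rangle>\max_{v''\in\mathcal N}\langle v'',\,j-c\rangle>0,
$$

so $j'\notin\Delta$. Also, $j'$ is a neighbour of $j$ within supremum distance $2R$ of $c$. Moving horizontally away from $c$ connects $j'$, outside $\Delta$, to the square ring at supremum distance $2R$ from $c$. That ring avoids $\Delta$ and is reached from both $a$ and $b$ along their row. The same construction gives a route to $k$.

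Take $A$ from $a$ to $j$. No strip on this route is a neighbour of $b$, so Lemma 1 applies at every step, and $j$ carries $A$ or $1-A$.

Then take $B$ from $b$ towards $k$, choosing each move by Lemma 1 for the states with $A=0$. After each step, the transported value is a Boolean function of $(A,B)$ that depends on $B$ when $A=0$. If it is ever non-affine, stop and make the rest of $Q$ blank.

Otherwise it arrives at $k$ as $B$ or $A+B$, up to a constant modulo $2$. Then $(x_j,x_k)$ is an invertible affine function of $(A,B)$, so applying $f$ at $c$ produces a non-affine function of $(A,B)$. Again make the rest of $Q$ blank.

**Strauss process with any $\Phi$.** Since $w<1$, the function $l\mapsto w\gamma^l/(1+w\gamma^l)$ is strictly convex for $l\ge0$. Thus $F$ is not a sum of functions of one coordinate each, and some move $f$ at $c$ depends on at least two neighbours. If $f$ is not affine, the preceding argument applies.

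If $f$ is affine, choose two neighbours $j,k$ on which it depends and keep the others blank. Repeat the construction, but stop as soon as the value transported from $b$ depends on $A$. If this never happens, $j$ and $k$ receive $A$ and $B$ up to negation, and we apply $f$. Either way we obtain a function depending on both $A$ and $B$. It is non-affine or equals $A+B$ up to a constant. ∎

### 4.4. Proof of Theorems 2 and 3 and Corollary 2

**Exponential bounds.** Conjunction is available by Lemma 3. Fix $z\in\{0,1\}^D$. Make all strips outside $D$ blank, and treat the strips $j\in D$ in increasing lexicographic order as follows.

Use Lemma 2 to make $b$ carry $g_j(x_j)$. Negate if necessary, so that $b$ carries $\mathbf 1\{g_j(x_j)=z_j\}$, and make $j$ blank. For the first $j$, take this function to $a$. For every later $j$, form its conjunction with the function at $a$.

The hypotheses of Lemma 2 hold each time. All strips preceding $j$, except $a$, are blank. Moreover, by the choice of $v$, every neighbour of $j-v$ other than $j$ precedes $j$, and $a$ is too far away to be one of them.

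At the end, all strips are blank except $a$, which carries

$$
A_z(x)=\prod_{j\in D}\mathbf 1\{g_j(x_j)=z_j\}.
$$

Each $g_j$ is non-constant, so this word is not constant on $\Omega$. A test set must therefore contain a state with $A_z=1$. The functions $g_j$ do not depend on $z$, so different $z$ require different states. Hence $\kappa(\psi)\ge2^{|D|}\ge2^{\,n-14Rm}$. This proves Theorem 2 and part 2 of Theorem 3.

**Linear lower bound.** For the Strauss process, $g_j(x_j)$ is $x_j$ or $1-x_j$. If conjunction is available, the bound just proved applies. Otherwise addition is available, and the same procedure computes $\sum_{j\in J}x_j$ modulo $2$ for any non-empty $J\subseteq D$, leaving all other strips blank. No such sum can be constant on a test set. The projection of a test set to $\{0,1\}^D$ therefore lies in no affine hyperplane, and has at least $|D|+1$ elements.

**Correctness of Algorithm 1.** The mean of $(-1)^{x_i}$ after an update is

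$$
\sum_{J}\widehat F(J)(-1)^{\sum_{v\in J}x_{i+v}},
$$

which is $F$ evaluated at the pattern around $i$. So the update has law (1), also at the boundary, where the missing strips are empty.

Since $w<1$, we have $F>0$ and hence $\widehat F(\emptyset)>0$. Selecting $J=\emptyset$ empties the strip in every state, so the rule is regular. Emptying all strips in turn is a constant word of positive probability, so coalescence occurs almost surely.

Every word is an affine map of $\{0,1\}^V$ modulo $2$. It is constant as soon as it takes the same value at $\emptyset$ and at all $[1]_j$. The stopping criterion therefore detects coalescence of all states, and the output has law $\mathbb P$ by Propp and Wilson (1996). This completes the proof of Theorem 3. ∎

**Proof of Corollary 2.** Two states with different images certify that a word is not constant, so the problem is in coNP. For hardness we reduce from unsatisfiability of formulae in conjunctive normal form (Cook, 1971). After adding a unit clause in a new variable, we may assume that the formula is not always true.

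Suppose there are $N$ variables, and take $m=14R+(2R+1)(N+1)$. Represent the $l$th variable by $g_j(x_j)$, where $j=(6R+7,\,(2R+1)l)\in D$. Make all other strips blank. These $N$ strips are far enough apart for Lemma 2 to read any of them, repeatedly and always with the same result.

Using negation and conjunction, compute each clause at $a$. Keep the conjunction of the earlier clauses at $(3,m)$, where it affects neither Lemma 2 nor Lemma 3. To include a new clause, take it to $b$, bring the stored function down column $3$ to $a$, form the conjunction, and store it again. Correct the sign at each stage by a negation if needed. Finally, make the $N$ variable strips blank.

The resulting word is constant if and only if the formula is unsatisfiable. It has polynomial length. It can be constructed in polynomial time, because rule (2) has only finitely many local moves up to translation. ∎

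## 5. Conclusion

On fine lattices, the search for an order for the Candy model cannot succeed, even among orders that compare whole configurations. For the usual update rule on a large window, the number of starting states needed is exponential in the number of strips, and exact detection of coalescence is coNP-complete. In these respects the bounding process used by van Lieshout and Stoica cannot be replaced by a small set of chains.

The Strauss process shows that order is not the only source of small test sets. Random parities give a linear number of chains when $\Phi\le1$. When $\Phi>1$, no regular rule avoids an exponential number.

The results have three limitations.

- They assume that all chains update the same strip, and that touching strips interact. The latter fails for the short segments in the Gibbs experiments of van Lieshout and Stoica, where Theorem 1 only supplies a finite graph to be checked.
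- They concern exact certification. The words used in the proofs are very improbable, so nothing follows about typical coalescence times or the bias of approximate stopping rules.
- For the Candy model with several mark bins and $3\rho(1+W)\ge1$, the exponential bound is proved only for threshold rules. The analogue of the sharp criterion $\Phi\le1$ for several marks remains open.
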